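# Minimax Batch Active Learning for Monotone Stochastic Simulators with Reusable Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning is widely used to train surrogates of stochastic simulators, but with independent runs it cannot improve the minimax rate over a Hölder class. We show that it can when the learner may replay random seeds, and we determine by how much. Consider a bounded simulator with $d\ge2$ parameters whose output, under a shared seed, is Lipschitz in mean and monotone in at least one known parameter. Its sample paths may jump. The target is the mean of a Lipschitz feature of the output, such as a Gaussian kernel embedding of its law, and is Hölder smooth of order $s\ge1$. With $n$ runs in $r$ batches, the minimax $L_2$ error is, up to logarithmic factors,

$$n^{-s/(2s+d_r)},\qquad d_r=d-2+\frac1{1+d+\dots+d^{r-1}} .$$

Independent runs give $d$ in place of $d_r$. Thus seed reuse removes one dimension, active learning removes up to one more, and every additional batch improves the exponent. To come within logarithmic factors of the fully sequential rate, $(1+o(1))\log_d\log n$ batches are necessary and sufficient. The lower bounds hold for every learner, even if the simulator is monotone in all parameters. Without monotonicity, active learning improves the minimax error by at most a constant factor.

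## 1 Introduction

A stochastic simulator maps a scenario $\theta$ and a random seed $\xi$ to an output $F(\theta;\xi)$, such as the course of an epidemic. When runs are expensive, one fits a surrogate that predicts the output distribution in every scenario. The main cost is the number of runs. A second cost is the number of batches, since runs in one batch can be executed in parallel.

Wu et al. [1] choose batches of scenarios by the information they carry about the latent variable of a neural process. Their experiments show large savings over random sampling. Their theorem concerns a linear model with random features, and compares two upper bounds that differ by a factor of the dimension. This leaves a basic question. How much can active learning save when the simulator has no known parametric form, and how many batches does the saving require?

For independent runs the answer is known. Over a Hölder class, no acquisition function improves on the rate of passive sampling [2]. This applies to any learner that selects only $\theta$ and receives new randomness in every run.

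A simulator also lets its user replay a seed. Differences between nearby scenarios then have small variance, which multilevel Monte Carlo exploits with a fixed design [3, 4, 5]. In a discrete simulator, such a difference is typically zero for most seeds and large for a few. A fixed design spends most of its runs observing zeros. An active learner can try to locate the jumps of each sample path and spend its runs there.

We determine the value of this strategy for bounded simulators that are Lipschitz in mean under a shared seed and have a Hölder smooth target. The contributions are:

- **The minimax exponent for every number of batches**, when the simulator is monotone in one parameter. If it is monotone in all parameters, the bounds match up to constants for each fixed number of batches.
- **An algorithm that attains it.** Its error bound does not depend on the output dimension, and it can learn the output law in kernel distance.
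- **A lower bound for all learners.** We construct simulators with smooth means and rough jump surfaces, on which each batch can efficiently resolve only one further scale.
- **The role of both ingredients.** Without seed reuse, or without monotonicity, active learning does not improve the minimax rate.

## 2 Related Work

**Active Learning and Experimental Design.** Sequential designs for stochastic simulators have been built on Gaussian processes [6] and neural processes [1]. Castro, Willett and Nowak [2] showed that active learning does not improve the Hölder regression rate. They also showed that it helps for piecewise constant regression functions, by refining in stages near the boundary. We borrow that idea and apply it to individual sample paths, while the regression function stays smooth. Exponents that depend on the number of batches, and the sufficiency of $O(\log\log n)$ batches, also occur in bandit problems [7].

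**Common Random Numbers.** The roles of monotonicity and continuity in seed sharing are classical [8]. In stochastic kriging, shared seeds improve gradient estimates but can degrade prediction [9]; see the review [10]. Seeds have also been used as decision variables in Bayesian optimization [11] and epidemic calibration [12]. We ask instead for minimax rates of surrogate learning.

**Multilevel Methods and Adaptivity.** Heinrich and Sindambiwe [3] determined the complexity of parametric integration for smooth integrands. Rosenbaum and Staum [5] applied multilevel methods to simulation surrogates. On our classes the standard multilevel analysis [4] gives effective dimension $d-1$, which is the rate we improve. Heinrich [13] proved polynomial gains from adaptivity for parametric integration on certain Sobolev classes, where regularity is imposed on the integrand rather than on its mean. Adaptive randomized integration of monotone functions goes back to Novak [14] and Papageorgiou [15], and search in monotone arrays was studied by Linial and Saks [16]. To our knowledge, the exponents $d_r$ for $r\ge2$ and the lower bounds under seed reuse are new.

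## 3 Methodology

Let $\theta\in[0,1]^d$ with $d\ge2$, and write $|\cdot|$ for the maximum norm. A simulator is a measurable map $F(\theta;\xi)\in[0,1]^D$ together with a law for $\xi$. The output may be an entire trajectory. We measure outputs by $|y|_1=D^{-1}\sum_i|y_i|$.

Fix a nonconstant map $\phi$ from $[0,1]^D$ to a separable Hilbert space, with $\|\phi(y)-\phi(y')\|\le|y-y'|_1$. Any Lipschitz map can be rescaled to satisfy this. The target and the error are

$$f(\theta)=\mathbb E\,\phi(F(\theta;\xi)),\qquad \|\hat f-f\|_2^2=\int_{[0,1]^d}\|\hat f(\theta)-f(\theta)\|^2\,d\theta .$$

Linear $\phi$ gives mean responses. If $\phi$ is the feature map of a Gaussian kernel, then $f(\theta)$ determines the output law. Projecting $\hat f(\theta)$ onto the compact convex set of mean embeddings does not increase the error. The result is a distribution-valued surrogate, with error measured in maximum mean discrepancy [17].

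### 3.1 Simulators and Learners

Fix $s\ge1$ and $L\ge1$, and put $k=\lceil s\rceil-1$. We assume:

- **(A1) Stable seeds.** $\mathbb E|F(\theta;\xi)-F(\theta';\xi)|_1\le L|\theta-\theta'|$ for all $\theta,\theta'$.
- **(A2) Smooth target.** $f$ is $k$ times continuously differentiable, and its partial derivatives of order $k$ are $(s-k)$-Hölder with constant $L$.

Assumption (A1) permits discontinuous sample paths. For $s=1$ it implies (A2).

Let $\mathcal F_0$ be the class of simulators satisfying both assumptions. The subclass $\mathcal F_1$ also requires that, for each seed, every output coordinate be nondecreasing in $\theta_1$. The subclass $\mathcal F_d$ requires this for all $d$ parameters. Thus $\mathcal F_d\subset\mathcal F_1\subset\mathcal F_0$.

The seeds $\xi_1,\xi_2,\dots$ are independent and hidden from the learner. A *call* $(\theta,i)$ returns $F(\theta;\xi_i)$. An *$r$-batch learner* submits at most $r$ lists of calls, with at most $n$ calls in total. Each list, including its length, may depend on earlier answers and on private randomness. The value $r=\infty$ places no limit on the number of lists. Define

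$$\mathcal R_r(n;\mathcal F)=\inf_{r\text{-batch learners}}\ \sup_{F\in\mathcal F}\ \mathbb E\|\hat f-f\|_2 .$$

Random sampling with any prearranged assignment of seeds has $r=1$. We write $\mathcal R_r^{\rm fresh}$ for the same quantity when no seed may be used twice.

### 3.2 Multilevel Surrogate

Let $p$ be the least power of two with $p\ge s$. On each half-open dyadic cube of side $2^{-\ell}$, let $A_\ell g$ be the tensor-product polynomial interpolant of $g$ at the points

$$\text{lowest corner}+2^{-\ell}\{0,1/p,\dots,(p-1)/p\}^d .$$

Put $\Delta_\ell=A_{\ell+1}-A_\ell$ and $h=2^{-\ell}$. On a dyadic cube of side $h$, the operator $\Delta_\ell$ uses only the points of that cube in the grid of spacing $h/(2p)$. We call these points *nodes*. As in [3], we estimate separately each term of

$$A_{\ell_*}f=A_0f+\sum_{\ell<\ell_*}\Delta_\ell f .$$

Write $Y=\phi(F)$ for the feature path of one seed. The estimator $\Delta_\ell Y$ is unbiased, has second moment $O(h)$, and costs order $h^{-d}$ calls. Active learning will lower the cost while essentially preserving the second moment.

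### 3.3 Batch Active Learning

For finite $r$ define

$$\tau_r=\frac1{1+d+\dots+d^{r-1}},\qquad d_r=d-2+\tau_r,$$

and set $\tau_\infty=0$, $d_\infty=d-2$. Batch $j$ works at the scale

$$\delta_j=h^{\tau_r(d^{r-1}+\dots+d^{r-j})}.$$

Since $\tau_rd^r=d_r+1$, these scales satisfy

$$\delta_0=1,\qquad \delta_r=h,\qquad \delta_{j-1}/\delta_j^{\,d}=h^{-d_r-1}.\tag{1}$$

In the algorithms we round each $\delta_j$ up to a power of two. The last ratio in (1) then grows by at most a factor of two.

Let $M=D^{-1}\sum_iF_i$ be the average output, and write $\theta=(t,x)$ with $t=\theta_1$. The learner draws a uniform threshold $U$ and follows the surface on which $M$ crosses $U$. This surface passes through an interval in $t$ with probability equal to the increment of $M$ there. It therefore favors the places where the sample path changes most.

**Algorithm 1: one estimate of $\Delta_\ell f$ for a simulator in $\mathcal F_1$**

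1. Take a new seed and draw $U$ uniformly from $(0,1]$.
2. For $j=1,\dots,r-1$, locate the crossing in $t$ above each point of a grid in $x$ of spacing $\delta_j$. Place calls densely near the previous estimate and sparsely far from it.
3. In batch $r$, sample dyadic intervals in $t$ with probabilities that decrease with their distance from the estimated crossing.
4. Keep the sampled intervals that contain the crossing. Weight their contributions to $\Delta_\ell Y$ by inverse probabilities.

Appendix A.3 specifies every step. Errors in locating the surface affect only the variance, because the weights keep the estimate unbiased. The calls do not depend on $\phi$.

### 3.4 Theoretical Analysis

Write

$$\epsilon_n(\nu)=n^{-s/(2s+\nu)},\qquad r_n=1+\lceil\log_d\log n\rceil ,$$

and let $n\ge16$. Constants in upper bounds depend only on $(d,s,L)$. Constants in lower bounds may also depend on $\phi$.

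**Theorem 1.** *Let $d\ge2$, $s\ge1$, $L\ge1$ and $r\in\{1,2,\dots,\infty\}$. With $\bar r=\min\{r,r_n\}$,*

$$c\,\bar r^{-2}\epsilon_n(d_r)\le\mathcal R_r(n;\mathcal F_d)\le\mathcal R_r(n;\mathcal F_1)\le C\,\bar r\,(\log n)^3\epsilon_n(d_r).$$

*Unless $d=2$ and $r=\infty$, we also have $\mathcal R_r(n;\mathcal F_d)\asymp\epsilon_n(d_r)$, with constants that may depend on $r$.*

**Corollary 1.** *Fix $K\ge4$ and $\mathcal F\in\{\mathcal F_1,\mathcal F_d\}$. The least $r$ for which $\mathcal R_r(n;\mathcal F)\le(\log n)^K\epsilon_n(d-2)$ is $(1+o(1))\log_d\log n$.*

The gain from additional batches disappears if either seed reuse or monotonicity is removed.

**Theorem 2.** *For $d\ge2$, $s\ge1$ and $L\ge1$, uniformly in $r\in\{1,2,\dots,\infty\}$:*

*(a) $\mathcal R_r^{\rm fresh}(n;\mathcal F)\asymp\epsilon_n(d)$ for each $\mathcal F\in\{\mathcal F_0,\mathcal F_1,\mathcal F_d\}$;*

*(b) $\mathcal R_r(n;\mathcal F_0)\asymp\epsilon_n(d-1)$.*

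Part (a) is the result of [2] adapted to our classes. The upper bound in (b) is standard multilevel Monte Carlo. All proofs are in Appendix A.

## 4 Examples

**Cost of a Surrogate.** Effective dimension $\nu$ means that error $\epsilon$ costs $\epsilon^{-(2+\nu/s)}$ calls, up to logarithms. The table lists this exponent for the monotone classes.

| | Fresh seeds | 1 batch | 2 batches | 3 batches | Sequential |
|---|---|---|---|---|---|
| $d=2,\ s=1$ | 4 | 3 | 7/3 | 15/7 | 2 |
| $d=2,\ s=2$ | 3 | 5/2 | 13/6 | 29/14 | 2 |
| $d=3,\ s=1$ | 5 | 4 | 13/4 | 40/13 | 3 |

With two parameters, a sequential learner obtains the whole surrogate at the Monte Carlo cost of one scenario, up to logarithms. For $s=1$ and any $d\ge2$, its rate is $n^{-1/d}$ up to logarithms. This is the classical rate for recovering a Lipschitz function from noiseless values.

**SEIR Compartmental Model.** The first benchmark of [1] is a chain-binomial epidemic with two parameters, the transmission rate and the incubation rate. Appendix B gives an individual-level implementation of such a model that belongs to $\mathcal F_2$, for every $s$ and a suitable $L$. Its outputs are the cumulative fractions exposed, infectious and removed on each day. Prevalence curves are linear functions of these outputs, so they are covered although they are not monotone.

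Stability and monotonicity depend on how a program uses its seed. An implementation that draws aggregate binomial counts from a single random stream need not have them.

## 5 Conclusion

For bounded simulators with stable seeds, a smooth target and a monotone parameter, we have determined the minimax exponent of surrogate learning for every number of batches. The gain comes from learning where the path of an individual seed changes. This suggests acquisition functions that score pairs of a scenario and a seed.

The results are worst-case statements, and the constants grow with $d$. A logarithmic gap remains for $\mathcal F_1$, and for $\mathcal F_d$ when $d=2$ and $r=\infty$. We have not treated Wasserstein or total variation error, or shown that a greedy information criterion attains these rates.

## A Theoretical Analysis

### A.1 Main Lemmas and Proofs of the Theorems

An *$(r,\nu,\Lambda)$-probe at level $\ell$* is a procedure that uses one new seed, at most $r$ batches and at most $\Lambda h^{-\nu-1}$ calls, where $h=2^{-\ell}$. It returns a random function $Z$ with

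$$\mathbb EZ=\Delta_\ell f,\qquad \mathbb E\|Z\|_2^2\le\Lambda h .$$

**Lemma 1.** *Let $0\le\nu\le d$ and $\Lambda\ge1$. If a class $\mathcal F\subset\mathcal F_0$ has $(r,\nu,\Lambda)$-probes at all levels $\ell\le\log_2n$, then*

$$\mathcal R_r(n;\mathcal F)\le C\Lambda\Sigma\,\epsilon_n(\nu),\qquad \Sigma=\sum_{0\le i\le\log_2n}2^{-i\nu/2}.$$

**Lemma 2.** *The following probes exist at every level $\ell$, for every finite $r$:*

*(a) a $(1,d-1,C)$-probe for $\mathcal F_0$;*

*(b) an $(r,d_r,Cr)$-probe and an $(\infty,d-2,C)$-probe for $\mathcal F_d$;*

*(c) an $(r,d_r,Cr(\ell+1)^2)$-probe for $\mathcal F_1$.*

**Lemma 3.** *The following lower bounds hold:*

*(a) $\mathcal R_\infty(n;\mathcal F_d)\ge c\,\epsilon_n(d-2)$;*

*(b) $\mathcal R_r(n;\mathcal F_d)\ge c\,r^{-2}\epsilon_n(d_r)$ for every finite $r$;*

*(c) $\mathcal R_\infty^{\rm fresh}(n;\mathcal F_d)\ge c\,\epsilon_n(d)$;*

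*(d) $\mathcal R_\infty(n;\mathcal F_0)\ge c\,\epsilon_n(d-1)$.*

We use two interpolation bounds. For a dyadic cube $Q$ of side $h$, let $\operatorname{osc}_Qg$ be the largest distance between values of $g$ at nodes of $Q$. Then

$$\|f-A_\ell f\|_2\le C2^{-s\ell},\qquad \sup_Q\|\Delta_\ell g\|\le C\operatorname{osc}_Qg .\tag{2}$$

Indeed, the interpolation weights are bounded and $A_\ell$ reproduces the Taylor polynomial of degree $k\le p-1$. This gives the first bound. The second holds because $\Delta_\ell$ annihilates constants on $Q$.

We also use the comparison

$$n^{c\tau_r}\le\frac{\epsilon_n(d_r)}{\epsilon_n(d-2)}=n^{\frac{s\tau_r}{(2s+d_r)(2s+d-2)}}\le n^{\tau_r/(2s+d_r)} .\tag{3}$$

**Proof of Theorem 1.** For $r\le r_n$, combine Lemmas 1, 2(c) and 3(b), using $\Sigma\le C\log n$.

For $r\ge r_n$ we have $\tau_r\le d^{1-r_n}\le1/\log n$. By (3), all the rates $\epsilon_n(d_r)$ with $r\ge r_n$ agree up to a constant factor. The upper bound then follows by using only $r_n$ batches, and the lower bound follows from Lemma 3(a).

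Finally, $d_r>0$ unless $d=2$ and $r=\infty$. When $d_r>0$, the sum $\Sigma$ is bounded in $n$. Lemmas 1, 2(b) and 3(a,b) give the last assertion. ∎

**Proof of Corollary 1.** By Theorem 1 and (3), $r_n$ batches suffice for large $n$. If some $r\le r_n$ suffices, then $c\,r_n^{-2}n^{c\tau_r}\le(\log n)^K$. Since $\tau_r\ge d^{-r}$, this forces

$$r\ge\log_d\log n-\log_d\log\log n-O(1).\qquad∎$$

**Proof of Theorem 2.** For (a), average $\lceil2^{2s\ell}\rceil$ independent calls at each interpolation point of $A_\ell$, and interpolate. This uses one batch and at most $C2^{(2s+d)\ell}$ calls. By (2), its error is at most $C2^{-s\ell}$. Take the largest affordable $\ell$, or return $\phi(0)$ if there is none. Lemma 3(c) gives the matching lower bound.

Part (b) follows from Lemmas 1, 2(a) and 3(d). ∎

### A.2 Combining the Levels

**Proof of Lemma 1.** Put $C_0=2+2p^d$. If $n<C_0\Lambda\Sigma$, return $\phi(0)$, whose error is at most $1$. Otherwise let $\ell_*\ge0$ be the largest integer with

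$$C_0\Lambda\Sigma\,2^{(2s+\nu)\ell_*}\le n .$$

Estimate $A_0f$ by averaging $A_0Y$ over $\lceil2^{2s\ell_*}\rceil$ seeds. For $\ell<\ell_*$, estimate $\Delta_\ell f$ by averaging

$$m_\ell=\big\lceil2^{2s\ell_*-\ell}\,2^{(\ell_*-\ell)\nu/2}\big\rceil$$

independent probes. All probes run in parallel, so $r$ batches suffice. Let $\hat f$ be the sum of these estimates.

Each ceiling at most doubles its argument. The number of calls is therefore at most

$$(2p^d+2\Lambda\Sigma)\,2^{(2s+\nu)\ell_*}\le n .$$

By independence and (2),

$$\mathbb E\|\hat f-f\|_2^2\le C2^{-2s\ell_*}+\sum_{\ell<\ell_*}\frac{\Lambda2^{-\ell}}{m_\ell}\le C\Lambda\Sigma\,2^{-2s\ell_*}.$$

Maximality of $\ell_*$ and the inequality $s/(2s+\nu)\le1/2$ give $2^{-s\ell_*}\le C(\Lambda\Sigma)^{1/2}\epsilon_n(\nu)$. The claim follows. ∎

### A.3 Construction of the Probes

**Proof of Lemma 2(a).** Since $\|Y(\theta)-Y(\theta')\|\le1$, assumption (A1) gives

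$$\mathbb E\|Y(\theta)-Y(\theta')\|^2\le\mathbb E\|Y(\theta)-Y(\theta')\|\le L|\theta-\theta'| .\tag{4}$$

Call all nodes and return $\Delta_\ell Y$. Each cube has a bounded number of nodes, so (2) and (4) bound the second moment by $Ch$. ∎

**Proof of Lemma 2(b).** Draw $U$ uniformly from $(0,1]$. For a dyadic cube $Q$ with lowest and highest corners $Q^-$ and $Q^+$, put $\omega_Q=M(Q^+)-M(Q^-)$. Say that $Q$ is *crossed* if $M(Q^-)<U\le M(Q^+)$. Given the seed, this has probability $\omega_Q$. Monotonicity also gives $\operatorname{osc}_QY\le\omega_Q$. Hence

$$Z=\sum_{Q\text{ crossed, of side }h}\frac{\mathbf 1_Q\,\Delta_\ell Y}{\omega_Q}$$

is unbiased and is bounded pointwise by $C$. Cubes with $\omega_Q=0$ cause no bias, because $\Delta_\ell Y$ vanishes on them.

The cubes of side $\delta$ split into at most $d\delta^{1-d}$ chains in the direction $(1,\dots,1)$. Each chain contains at most one crossed cube. In particular, $\|Z\|_2^2\le Ch$.

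Every dyadic cube containing a crossed cube is crossed. In batch 1, call the corners of all cubes of side $\delta_1$. In batch $j\ge2$, call the corners of the cubes of side $\delta_j$ inside crossed cubes of side $\delta_{j-1}$. In batch $r$, also call the nodes of the cubes being examined. By (1), each batch costs at most

$$C\delta_{j-1}^{1-d}(\delta_{j-1}/\delta_j)^d\le Ch^{-d_r-1}.$$

For $r=\infty$, use the scales $2^{-j}$ for $j\le\ell$ and then call the nodes of the crossed cubes. The cost is at most $C\sum_{j\le\ell}2^{j(d-1)}\le Ch^{1-d}$. ∎

**Proof of Lemma 2(c).** Put $\lambda=\ell+1$ and draw $U$ as above. For a nondecreasing $g:[0,1]\to[0,1]$, let $T(g)$ be the length of $\{t:g(t)<U\}$. Then $g(t)<U$ implies $t\le T(g)$, and $g(t)\ge U$ implies $t\ge T(g)$. Also,

$$\mathbb E_U|T(g)-T(g')|\le\int_0^1|g-g'|\,dt .\tag{5}$$

Thus $T_x=T(M(\cdot,x))$ satisfies $\mathbb E|T_x-T_{x'}|\le L|x-x'|$.

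*Step 1: locating the crossing.* For each dyadic cube $R\subset[0,1)^{d-1}$ of side $\delta_j$, $j<r$, we estimate $T_{x_R}$, where $x_R$ is the lowest corner of $R$. At stage $j=0$ the estimate is $0$.

In batch $j\ge1$, let $a$ be the stage $j-1$ estimate for the cube containing $R$. Call $(t,x_R)$ at $t=0$, at $t=1$, and at those points

$$t=a\pm\delta_{j-1}\big[(1+\delta_j/\delta_{j-1})^i-1\big],\qquad i=0,1,\dots,$$

that lie in $[0,1]$. There are at most $C\lambda\delta_{j-1}/\delta_j$ such points. Summing over $R$, the batch costs at most $C\lambda h^{-d_r-1}$.

The answers identify a closed gap between consecutive points that contains $T_{x_R}$. Take either endpoint as the new estimate. A gap whose nearer endpoint is at distance $b$ from $a$ has length at most $\delta_j(1+b/\delta_{j-1})$. The new error is therefore at most

$$\delta_j\big(1+|T_{x_R}-a|/\delta_{j-1}\big).$$

Let $e_j\delta_j$ be the largest expected error at stage $j$. Then $e_0\le1$ and $e_j\le1+L+e_{j-1}$, so $e_{r-1}\le Cr$.

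*Step 2: the last batch.* Fix a dyadic cube $R\subset[0,1)^{d-1}$ of side $h$. We work on the column $[0,1)\times R$. Let $X_R$ be the set of the $(2p)^{d-1}$ possible $x$-coordinates of its nodes. Let $\bar M(t)$ be the average of $M(t,x)$ over $X_R$, and put $\bar T=T(\bar M)$.

Let $a$ be the stage $r-1$ estimate for the cube containing $R$, and put $q=\delta_{r-1}/h\ge1$. By (5), (A1) and Step 1,

$$\mathbb E|\bar T-a|\le Cr\delta_{r-1}=Crqh .\tag{6}$$

Define $N$ by $2^{-N}=h/(2p)$, so that $N\le C\lambda$. For $0\le i<N$, let $\mathcal J_i$ consist of the dyadic intervals $J=[J^-,J^+)\subset[0,1)$ of length $2^{-i}$. Write $J^\circ$ for the midpoint. Select each $J$ with probability

$$\pi_J=\min\{1,\ q|J|/\operatorname{dist}(a,J)\},$$

interpreted as $1$ at distance zero. Comparison with a harmonic sum gives $\sum_{J\in\mathcal J_i}\pi_J\le Cq\lambda$.

To keep the cost bounded surely, use systematic sampling. Lay segments of lengths $\pi_J$ end to end, and select those hit by an independent uniform translate of $\mathbb Z$. This gives the required marginal probabilities and selects at most $Cq\lambda^2$ intervals.

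Call $\{0\}\times X_R$, and call $\{J^-,J^\circ,J^+\}\times X_R$ for each selected $J$. Over all columns, the batch costs at most $Cq\lambda^2h^{1-d}\le C\lambda^2h^{-d_r-1}$.

*Step 3: the estimator.* Define

$$c_J(x)=Y(J^\circ,x)-Y(J^-,x),\qquad Y_J(t,x)=c_J(x)\,\mathbf 1\{J^\circ\le t<J^+\},$$

and $Y^0(t,x)=Y(0,x)$. Telescoping along the binary expansion of $t$ shows that

$$Y=Y^0+\sum_{i<N}\sum_{J\in\mathcal J_i}Y_J\quad\text{at every node.}$$

Put $\omega_J=\bar M(J^+)-\bar M(J^-)$, and call $J$ *crossed* if $\bar M(J^-)<U\le\bar M(J^+)$. Monotonicity in $t$ gives, for $x\in X_R$,

$$\|c_J(x)\|\le M(J^+,x)-M(J^-,x)\le C\omega_J .\tag{7}$$

On the column, return

$$Z=\Delta_\ell Y^0+\sum_{i<N}Z_i,\qquad Z_i=\sum_{\substack{J\in\mathcal J_i\\ \text{selected and crossed}}}\frac{\Delta_\ell Y_J}{\pi_J\,\omega_J}.$$

This can be computed from the calls made. Given the seed and $U$, averaging over the selection cancels $\pi_J$. Averaging next over $U$ cancels $\omega_J$. By (7), intervals with $\omega_J=0$ have $\Delta_\ell Y_J=0$, and we omit them below. Thus $\mathbb EZ=\Delta_\ell f$.

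*Step 4: the second moment.* In this step, $\|\cdot\|_2$ is the norm on the column. Since $|J|\ge h/p$, the function $Y_J$ is nonzero on at most $C|J|/h$ of its cubes. By (2) and (7),

$$\|\Delta_\ell Y_J\|_2^2\le Ch^{d-1}|J|\,\omega_J^2 .\tag{8}$$

Let $v_J=\max_{x,x'\in X_R}\|c_J(x)-c_J(x')\|$. Then $v_J\le C\omega_J$ by (7), and $\mathbb Ev_J\le Ch$ by (4). If $|J|\ge2h$, then $Y_J$ does not depend on $t$ within any cube, so its oscillation there is at most $v_J$. Using this for $|J|\ge2h$ and (8) for $|J|\le h$, we get

$$\|\Delta_\ell Y_J\|_2^2\le Ch^{d-1}\big(h\,\omega_J^2+|J|\,\omega_Jv_J\big).\tag{9}$$

At most one interval of $\mathcal J_i$ is crossed. Its closure contains $\bar T$, so it satisfies

$$1/\pi_J\le1+|\bar T-a|/(q|J|).$$

Apply (9) to the first term of this bound and (8) to the second. This gives

$$\mathbb E\|Z_i\|_2^2\le Ch^{d-1}\,\mathbb E\Big[h\sum_{J\in\mathcal J_i}\omega_J+\sum_{J\in\mathcal J_i}|J|v_J+\frac{|\bar T-a|}{q}\Big]\le Crh^d,$$

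where we used $\sum_J\omega_J\le1$, $\sum_J|J|=1$ and (6). Also, $\mathbb E\|\Delta_\ell Y^0\|_2^2\le Ch^d$ by (2) and (4).

The triangle inequality now bounds the second moment on one column by $Cr\lambda^2h^d$. Summing over the $h^{1-d}$ columns gives $Cr\lambda^2h$. The total cost is at most $Cr\lambda^2h^{-d_r-1}$. ∎

### A.4 Lower Bounds

Choose $y^*$ with $\phi(y^*)\ne\phi(0)$. All simulators below take only the values $0$ and $y^*$. If $\mu(\theta)$ is the probability of $y^*$, then

$$f=\phi(0)+\mu\,(\phi(y^*)-\phi(0)).$$

By orthogonal projection onto this line, it suffices to bound from below the $L_1$ error of estimating $\mu$.

We use Assouad's argument [18]. Suppose that

$$\mu_\sigma=\mu_0-\sum_{i\in I}\sigma_ig_i,\qquad \sigma\in\{-1,1\}^I,$$

where the $g_i$ have disjoint supports and $\int|g_i|\ge m$. Let $P_\sigma$ be the law of the learner's data, including its private randomness. Let $\sigma^i$ be $\sigma$ with coordinate $i$ reversed. Then

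$$\max_\sigma\sum_{i\in I}\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le\frac{|I|}2
\quad\Longrightarrow\quad
\max_\sigma\mathbb E_\sigma\|\hat\mu-\mu_\sigma\|_{L_1}\ge\frac{m|I|}4 .\tag{10}$$

To see this, decode $\sigma_i$ by the nearer candidate in $L_1$ on the support of $g_i$. A wrong sign costs at least $m$. By Pinsker's and Jensen's inequalities, the total variation distance between $P_\sigma$ and $P_{\sigma^i}$ averages at most $1/2$ over $(\sigma,i)$. So the average probability of a wrong sign is at least $1/4$.

**Proof of Lemma 3(a)–(c).** The jump surface of each seed will have $r$ random layers above a random offset. Only the finest layer depends on $\sigma$. Each layer hides the position of the next, in the spirit of pointer chasing [19].

*Step 1: the simulators.* Fix a finite $r$ and $0<h\le1/(100d)$ with $h^{\tau_r}\le1/2$. Use the scales (1) without rounding. They satisfy

$$\delta_j/\delta_{j-1}=h^{\tau_rd^{r-j}}\le2^{-d^{r-j}} .\tag{11}$$

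Write $u=\theta_1+\dots+\theta_d$ and $x=(\theta_2,\dots,\theta_d)$. Fix smooth functions $\psi$ on $\mathbb R^{d-1}$ and $\chi$ on $\mathbb R$ with values in $[0,1]$. Each equals $1$ on $\{|\cdot|\le1/2\}$ and has compact support in $\{|\cdot|<1\}$.

Put $\kappa=c_0/r$ and $\eta=c_1h^{s-1}$, for small constants $c_0,c_1\le1/2$. Define

$$\mathcal V=2h\mathbb Z^{d-1}\cap[h,1-h]^{d-1},\qquad
I=\Big\{(v,b):v\in\mathcal V,\ b-\textstyle\sum_iv_i\in8h\mathbb Z\cap[\frac13,\frac23]\Big\}.$$

Then $|I|\asymp h^{-d}$. A seed consists of the following independent variables:

- in layer $0$, a variable $V_0$ uniform on $[-1,d+1]$;
- in layer $j$, for $1\le j<r$, variables $V_{j,v}$ uniform on $[-1,1]$, at the sites $v\in\delta_j\mathbb Z^{d-1}$;
- in layer $r$, variables $\zeta_v$ uniform on $[-1,1]$, at the sites $v\in\mathcal V$.

Set $H_0=V_0$. For $1\le j<r$, set

$$H_j(x)=H_{j-1}(x)+\kappa\delta_j\sum_vV_{j,v}\,\psi\Big(\frac{x-v}{\delta_j}\Big).$$

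Write $G=H_{r-1}$. For $\sigma\in\{-1,1\}^I$ define

$$\beta_v(y)=\eta\sum_{b:(v,b)\in I}\sigma_{v,b}\,\chi\Big(\frac{y-b}h\Big).$$

Let $S_v=1$ if $\zeta_v\le\beta_v(G(v))$, and $S_v=-1$ otherwise. Given the layers below $r$, these signs are independent with means $\beta_v(G(v))\in[-\eta,\eta]$. Finally, put $a_v(x)=\kappa\psi((x-v)/h)$ and

$$H_r(x)=G(x)+h\sum_{v\in\mathcal V}S_va_v(x),\qquad F_\sigma(\theta;\xi)=y^*\,\mathbf 1\{u\ge H_r(x)\}.$$

At most $2^{d-1}$ bumps of one layer are nonzero at any point. Thus $|H_j-H_{j-1}|\le2^{d-1}\kappa\delta_j$. By (11),

$$w_j:=2^{d-1}\kappa\sum_{i=j}^r\delta_i\le2^d\kappa\delta_j .$$

Choose $c_0$, depending only on $d$, so that $w_1\le1$ and every $H_j-H_{j-1}$ is $(1/r)$-Lipschitz. Then $G$ and $H_r$ are $1$-Lipschitz. It follows that $u-H_r(x)$, and hence $F_\sigma$, is nondecreasing in every parameter.

*Step 2: the means.* If the signs were fair and independent of everything else, $H_r(x)-V_0$ would be centered, bounded by $1$ and independent of $V_0$. The success probability would then be

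$$\mu_0(\theta)=\frac{u+1}{d+2}.$$

The functions $a_v$ have disjoint supports. Where $a_v(x)>0$, the bias of $S_v$ changes this probability by

$$-\tfrac12\,\mathbb E\big[\beta_v(G(v))\,\mathbf 1\{u-ha_v(x)<G(x)\le u+ha_v(x)\}\big].$$

Condition on layers $1,\dots,r-1$. They determine $\Gamma_v(x)=G(x)-G(v)$. The variable $G(v)$ still has density $1/(d+2)$ on $[0,d]$, which contains the support of $\beta_v$. Therefore $\mu_\sigma=\mu_0-\sum_I\sigma_{v,b}g_{v,b}$, where

$$g_{v,b}(\theta)=\frac{\eta h}{2(d+2)}\,\mathbb E\int_{-a_v(x)}^{a_v(x)}\chi\Big(\frac{u-b-\Gamma_v(x)}h+y\Big)\,dy\ \ge0 .$$

For $|x-v|<h$ we have $|\Gamma_v(x)|\le h$. So $g_{v,b}$ vanishes unless $|x-v|<h$ and $|u-b|<3h$. These regions are disjoint and lie in $[0,1]^d$. Integrating first in $u$ gives

$$\int g_{v,b}\ge c\,\eta\kappa h^{d+1}\ge c\,h^{s+d}/r .\tag{12}$$

Since $\kappa r=c_0$ and $\delta_j\ge h$, derivatives of $\Gamma_v$ of order $i\ge1$ are bounded by $C_ih^{1-i}$. By the chain rule, derivatives of $\mu_\sigma-\mu_0$ of order $i\ge0$ are bounded by $C_ic_1h^{s-i}$. Taking $i=k$ and $i=k+1$ shows that its derivatives of order $k$ are $(s-k)$-Hölder with constant $Cc_1$.

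The function $\mu_0$ is affine with Lipschitz constant $d/(d+2)<1$. For small $c_1$, therefore, (A2) holds, and $\mu_\sigma$ is $1$-Lipschitz and bounded away from $0$ and $1$. Monotonicity gives

$$\mathbb E|F_\sigma(\theta;\xi)-F_\sigma(\theta';\xi)|_1\le\mu_\sigma(\theta\vee\theta')-\mu_\sigma(\theta\wedge\theta')\le|\theta-\theta'| ,$$

where $\vee$ and $\wedge$ act coordinatewise. Thus $F_\sigma\in\mathcal F_d$.

*Step 3: what a call reveals.* Consider a call at $(u,x)$ on a given seed. It always *reaches* layer $0$. For $j\ge1$, say that it reaches layer $j$ if

$$|u-H_{j-1}(x)|\le w_j .$$

By the definition of $w_j$, a call that reaches a layer reaches all earlier ones.

We answer the call by reading variables of that seed, layer by layer, for as long as it reaches them:

- in layer $0$, read $V_0$;
- in layer $j$ with $1\le j<r$, read all $V_{j,v}$ with $|v-x|<2\delta_j$;
- in layer $r$, read $\zeta_v$ for the site with $|v-x|<h$, if there is one.

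After layer $j<r$, the values read determine $H_j(x)$, and hence whether the call reaches layer $j+1$. If it does not, then $|u-H_j(x)|>w_{j+1}\ge|H_r(x)-H_j(x)|$, so the answer is determined. If the call reads $\zeta_v$, the earlier readings determine $G(v)$, because $h\le\delta_j$. They then determine $S_v$ and the answer.

Fix the learner's private randomness. The whole interaction is now a procedure that reads independent variables, choosing each one from the values already read. Conditionally on its history, the unread variables keep their original product law.

*Step 4: few calls reach new sites of the last layer.* Suppose the learner uses $r$ batches. Let $K_j$ be the number of distinct variables of layer $j$, over all seeds, that have been read by the end of batch $j$. In particular, $K_0=0$.

Fix $j\ge1$ and a call in one of the first $j$ batches. Its *guard* is the variable of layer $j-1$, on the same seed, whose site is nearest to $x$, with ties broken by a fixed rule. For $j=1$ the guard is $V_0$. There are two cases.

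First, suppose the guard was read before the batch of this call. Then it is counted in $K_{j-1}$, and $j\ge2$. Any site of layer $j$ read by the call is within $\delta_{j-1}/2+2\delta_j$ of the guard's site. Each guard accounts for at most $(\delta_{j-1}/\delta_j+5)^{d-1}$ such sites.

Second, suppose the guard was unread when the batch was chosen. Condition on the history at that time and on all other variables. The call is then fixed and the guard is still uniform. For $j\ge2$, its coefficient in $H_{j-1}(x)$ is $\kappa\delta_{j-1}$. The call therefore reaches layer $j$ with probability at most

$$\frac{w_j}{\kappa\delta_{j-1}}\le\frac{2^d\delta_j}{\delta_{j-1}} .$$

For $j=1$ the probability is at most $2w_1/(d+2)\le2^d\delta_1$. In either situation, the call reads at most $4^{d-1}$ variables of layer $j$.

There are at most $n$ calls, so for every $\sigma$,

$$\mathbb E_\sigma K_j\le Cn\frac{\delta_j}{\delta_{j-1}}+\Big(\frac{\delta_{j-1}}{\delta_j}+5\Big)^{d-1}\mathbb E_\sigma K_{j-1}.$$

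Put $\alpha_j=\delta_j^{d-1}\mathbb E_\sigma K_j$. By (1),

$$\alpha_j\le Cnh^{d_r+1}+(1+5\delta_j/\delta_{j-1})^{d-1}\alpha_{j-1}.$$

By (11), $\sum_j\delta_j/\delta_{j-1}\le1$. The product of all the multipliers is thus at most $e^{5(d-1)}$. Hence $\alpha_r\le Crnh^{d_r+1}$, that is,

$$\mathbb E_\sigma K_r\le Crn\,h^{\tau_r}.\tag{13}$$

*Step 5: the divergence.* For a learner with any number of batches, let $K$ be the total number of distinct sites of layer $r$ read, over all seeds. Condition on its private randomness and on layers $0,\dots,r-1$ of every seed. Their law does not depend on $\sigma$. The learner's data are then a function of the signs $S_v$ at the sites read, and the choice of the next site depends only on earlier signs.

Reversing $\sigma_{v,b}$ changes the law of a sign only if its site is $v$ and its seed has $|G(v)-b|<h$. Each sign is therefore affected by at most one index in $I$. For that index the divergence is at most $C\eta^2$, because both means lie in $[-\eta,\eta]\subset[-\frac12,\frac12]$. The chain rule and data processing give

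$$\sum_{i\in I}\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le C\eta^2\,\mathbb E_\sigma K\le Ch^{2s-2}\,\mathbb E_\sigma K .\tag{14}$$

*Step 6: choice of $h$.* For (a), use the construction with $r=1$ against an arbitrary sequential learner. The condition $h^{\tau_1}\le1/2$ is automatic, and $K\le n$. Take $h=c\,n^{-1/(2s+d-2)}$ with $c$ small. By (14), the hypothesis of (10) holds. By (12), the error is at least a constant times $h^s$.

For (b), take $h=c\,(rn)^{-1/(2s+d_r)}$ with $c$ small. Suppose first that $h^{\tau_r}\le1/2$. An $r$-batch learner has $K=K_r$, so (13) and (14) bound the sum of divergences by

$$Crn\,h^{2s-2+\tau_r}=Crn\,h^{2s+d_r}h^{-d}\le|I|/2 .$$

By (10) and (12), the error is at least a constant times $h^s/r$. This is at least $c\,r^{-3/2}\epsilon_n(d_r)$.

If instead $h^{\tau_r}>1/2$, then $n^{\tau_r/(2s+d_r)}<2$. By (3), $\epsilon_n(d_r)\le2\epsilon_n(d-2)$, and (b) follows from (a).

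For (c), use the construction with $r=1$ again. A call on a fresh seed is a Bernoulli observation with mean $\mu_\sigma(\theta)$. It is affected by at most one index in $I$, with divergence at most $Ch^{2s}$. The sum of divergences is at most $Cnh^{2s}$. Taking $h=c\,n^{-1/(2s+d)}$ in (10) and (12) proves (c). ∎

**Proof of Lemma 3(d).** Without monotonicity, the changes can be hidden in isolated cubes. Partition $[0,1]^d$ into cubes $Q$ of side $h$, where $1/h$ is an integer. Let $\psi_Q$ be a rescaled copy of a fixed nonzero smooth bump with values in $[0,1]$, supported inside $Q$. Put $\eta=h^{s-1}/2$, and let $c_2\le1/4$ be a small constant.

A seed consists of a fair bit $B$, an independent variable $\zeta$ uniform on $[0,1]$, and bits $E_Q$. Given $(B,\zeta)$, the bits $E_Q$ are independent, with

$$\Pr(E_Q=1\mid B,\zeta)=c_2h\big(1-\eta\sigma_Q(1-2B)\big).$$

For $\theta\in Q$, output $y^*(1-B)$ if $E_Q=1$ and $\zeta<\psi_Q(\theta)$. Otherwise output $y^*B$. Then

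$$\mu_\sigma=\tfrac12-c_2\eta h\sum_Q\sigma_Q\psi_Q ,$$

which satisfies (A2) for small $c_2$. The outputs at $\theta$ and $\theta'$ differ with probability at most

$$2c_2h\sum_Q|\psi_Q(\theta)-\psi_Q(\theta')|\le Cc_2|\theta-\theta'| .$$

So (A1) also holds for small $c_2$.

Condition on $(B,\zeta)$ for every seed. Each call reads at most one new bit $E_Q$. Reversing $\sigma_Q$ changes its law by a divergence of at most $Ch\eta^2$, and no other index affects it. The sum of divergences is therefore at most $Cnh^{2s-1}$.

Take $1/h=\lceil C'n^{1/(2s+d-1)}\rceil$ with $C'$ large. Then (10) applies with $|I|=h^{-d}$ and $m=c\,h^{s+d}$. The error is at least a constant times $h^s$, which proves (d). ∎

## B The SEIR Example

Consider a population of size $N$ with a fixed initial state and a finite horizon. On day $t$, each susceptible individual becomes exposed with probability $1-e^{-\beta I_t/N}$, where $I_t$ is the number infectious. Each exposed individual becomes infectious with probability $1-e^{-\gamma}$. Each infectious individual is removed with a fixed positive probability. The parameters $(\beta,\gamma)$ range over a compact rectangle in $(0,\infty)^2$, rescaled to $[0,1]^2$.

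We use the standard coupling through individual contact histories; see [20]. The seed contains independent unit exponentials $A_i$ and $C_{ijk}$, and independent geometric infectious periods $\iota_i$. Individual $i$ has latent period $\lambda_i=\lceil A_i/\gamma\rceil$, with $\lambda_i=0$ if initially infectious. On its $k$th infectious day, $k\le\iota_i$, it contacts $j$ if $C_{ijk}\le\beta/N$. Independence and memorylessness give the transition probabilities above.

For each such contact with an initially susceptible $j$, draw an edge $i\to j$ of length $\lambda_i+k$. The exposure day of $j$ is its shortest-path distance from the initial cases. Increasing $\beta$ adds edges, and increasing $\gamma$ shortens them. The days of exposure, onset of infectiousness and removal are therefore nonincreasing in both parameters. All three cumulative fractions are nondecreasing in both.

There are finitely many trajectories, and their probabilities are smooth in $(\beta,\gamma)$. Hence (A2) holds for every $s$, and $\mathbb EM$ is Lipschitz. By monotonicity,

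$$\mathbb E|F(\theta;\xi)-F(\theta';\xi)|_1\le\mathbb EM(\theta\vee\theta')-\mathbb EM(\theta\wedge\theta'),$$

which gives (A1). The simulator thus belongs to $\mathcal F_2$, with a constant $L$ that may depend on $s$ and on the fixed features of the model, including the population and the horizon.
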